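# The Price of a Wrong Prior in Adaptive Submodular Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive policy is computed from a model and then run in a world that may not follow it. Golovin and Krause observed that when the model prior and the true prior differ by a factor of at most $\alpha$, the guarantees of the adaptive greedy policy degrade to $1-e^{-1/\alpha}$ for maximization, and by a factor of $\alpha$ for covering. We determine how far these bounds can be improved.

If the objective is adaptive submodular under the *model*, the loss for covering is only of order $\sqrt\alpha$. The greedy ratio is $2+2\sqrt\alpha$ for min-sum cover. For min cost cover it is asymptotically $\ln(Q/\eta)/z_\alpha$, with an explicit $z_\alpha\sim\sqrt{2/\alpha}$. For maximization it is the root of $\rho=1-e^{(\alpha-1)\rho-1}$. For every $\alpha$, no polynomial time algorithm improves any of these three constants unless $\mathrm{NP}=\mathrm{RP}$.

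If the objective is adaptive submodular only under the *true* prior, the original dependence on $\alpha$ is optimal among algorithms that evaluate polynomially many marginal benefits.

## 1 Introduction

Adaptive submodularity (Golovin and Krause, 2011) guarantees that a greedy policy is nearly optimal in many problems of planning under partial observability. The guarantee assumes that the prior is known exactly. Golovin and Krause name robustness to incorrect priors as a source of open problems, and in their §4.3 they give a first result. Suppose the true prior $p$ and the model prior $q$ satisfy $c\,p\le q\le d\,p$ with $d/c=\alpha$. Then the greedy policy for $q$ is an $\alpha$-approximate greedy policy for $p$, and it inherits the guarantees of such policies.

This argument lets the error do its worst at every step, although a wrong prior is a single reweighting that stays fixed throughout the run. The argument also requires adaptive submodularity under $p$, which is the prior we do not know.

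As an example, consider deploying unreliable sensors. A designer who models the failures as independent obtains an adaptive submodular problem. The real failures may be correlated, and even a slight correlation can destroy the property. Here it is the model that is adaptive submodular. One can still transfer a guarantee from $q$ to $p$ by a change of measure, but this again costs a factor of $\alpha$.

We show that the price of a wrong prior depends on which prior has the property. Our contributions, summarized in Table 1, are as follows.

- When the model is adaptive submodular, we find the exact performance of the greedy policy for all three average-case objectives of Golovin and Krause. For covering, $\alpha$ improves to order $\sqrt\alpha$.
- We prove matching hardness results for every $\alpha$. All three come from one construction, which turns a bad example for the greedy policy into a bad example for every efficient policy.
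- When only the true prior is adaptive submodular, we show that $1-e^{-1/\alpha}$, $4\alpha$, and the factor $\alpha$ for min cost cover cannot be improved with polynomially many evaluations of marginal benefits.

| Objective | Model A.S.: by change of measure | Model A.S.: optimal ratio (Theorems 1–3, 5) | Only truth A.S.: query barrier (Theorem 6) |
|---|---|---|---|
| Maximization | $(1-1/e)/\alpha$ | $\rho_\alpha$ | $1-e^{-1/\alpha}$ |
| Min cost cover | $4\alpha(L+1)$ | $(1+o(1))\,L/z_\alpha$ | $(1-o(1))\,\alpha L$ |
| Min-sum cover | $4\alpha$ | $2+2\sqrt\alpha$ | $4\alpha$ |

*Table 1: Summary of results. A.S. stands for "adaptive submodular", and $L=\ln(Q/\eta)$. The change of measure column uses the guarantees of Golovin and Krause (2011) and Al-Thani et al. (2022).*

### 1.1 Organization

We define the problems in §2 and state the guarantees for the greedy policy in §3. We give an application in §4 and state the lower bounds in §5. Related work is discussed in §6, and §7 concludes. All proofs are in the Appendix.

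## 2 Adaptive Stochastic Optimization with a Wrong Prior

### 2.1 Items, Realizations and Policies

Let $E$ be a finite set of items, each of unit cost. A *realization* $\phi$ assigns to each item a state from a finite set, and $\Phi$ denotes a random realization. A *policy* $\pi$ selects items one at a time and observes their states. Its observations so far form a *partial realization* $\psi$ with domain $\operatorname{dom}(\psi)$. We write $E(\pi,\phi)$ for the set that $\pi$ selects under $\phi$, and $\pi_{[t]}$ for $\pi$ stopped after $t$ selections. Only realizations and partial realizations of positive probability are considered.

Throughout, the objective $f(A,\phi)$ is nonnegative and nondecreasing in $A$ for each $\phi$. The marginal benefit of $e$ under a prior $q$ is
$$\Delta_q(e\mid\psi)=\mathbb E_q\big[f(\operatorname{dom}(\psi)\cup\{e\},\Phi)-f(\operatorname{dom}(\psi),\Phi)\mid\psi\big].$$
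The objective is *adaptive submodular under $q$* if $\Delta_q(e\mid\psi)\ge\Delta_q(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\operatorname{dom}(\psi')$. The *$q$-greedy policy* always selects a new item maximizing $\Delta_q(e\mid\psi)$, with any fixed rule for ties.

In some examples the realization has a hidden component that no item reveals. This is only a convenience. One can give each item a random additive share of that component, since any proper subset of the shares is independent of it.

### 2.2 The Three Objectives

Performance is always measured under the true prior $p$. Let $f_p(\pi)=\mathbb E_p f(E(\pi,\Phi),\Phi)$.

- In *maximization*, we maximize $f_p(\pi)$ over policies that select at most $k$ items.
- In *min cost cover*, $f(E,\phi)=Q$ for all $\phi$, and $\eta\in(0,Q]$ is such that $f(A,\phi)>Q-\eta$ implies $f(A,\phi)=Q$. We minimize $c_p(\pi)=\mathbb E_p|E(\pi,\Phi)|$ over policies that always reach value $Q$.
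- In *min-sum cover*, we minimize $c^\Sigma_p(\pi)=\sum_{t\ge0}\big(\mathbb E_p f(E,\Phi)-f_p(\pi_{[t]})\big)$.

The greedy policy stops after $k$ items, on reaching $Q$, or after selecting all items, respectively.

### 2.3 Distortion

**Definition (Distortion).** Priors $p$ and $q$ have *distortion at most $\alpha$* if there is a weight function $w$ with values in $[1,\alpha]$ such that
$$p(\phi)=w(\phi)\,q(\phi)/\mathbb E_q[w]\qquad\text{for all }\phi .$$

This is equivalent to the condition of Golovin and Krause quoted in §1. It implies $p\le\alpha q$. The two posteriors given any $\psi$ are related by the same $w$.

For $\alpha\ge1$, let $s_\alpha$ and $z_\alpha$ be the unique solutions in $(0,1]$ of
$$1-s=(\alpha-1)(1-e^{-s}),\qquad\qquad 1-z=(\alpha-1)(z-1+e^{-z}),\tag{1}$$
and let $\rho_\alpha=1-e^{-s_\alpha}$. In each equation the left side decreases and the right side does not, which gives uniqueness.

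## 3 Guarantees for the Greedy Policy

In this section, $f$ is adaptive submodular under $q$, the policy $\pi$ is $q$-greedy, and $p$ is any prior with distortion at most $\alpha$ from $q$. The policy does not need to know $\alpha$.

### 3.1 The Maximum Coverage Objective

**Theorem 1.** *For every $k$ and every policy $\pi^*$,*
$$f_p(\pi_{[k]})\ge\rho_\alpha\,f_p(\pi^*_{[k]}).$$

For $\alpha>1$ we have $1-e^{-1/\alpha}<\rho_\alpha<1/\alpha$. For example, $\rho_2\approx0.433$, whereas $1-e^{-1/2}\approx0.393$.

### 3.2 The Min Cost Cover Objective

Here we assume, as do Al-Thani et al. (2022), that the value obtained so far can be read from the observations.

**Theorem 2.** *Suppose $f(A,\phi)$ depends only on $A$ and the states of its items. For every policy $\pi^*$ that always reaches $Q$,*
$$c_p(\pi)\le\frac{\ln(\alpha Q/\eta)+2}{z_\alpha}\;c_p(\pi^*).$$

Since $z-1+e^{-z}\le z^2/2$, equation (1) gives $1/z_\alpha\le(1+\sqrt{2\alpha-1})/2$. Moreover, $1/z_\alpha\sim\sqrt{\alpha/2}$ as $\alpha\to\infty$, and $1/z_2\approx1.302$.

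### 3.3 The Min-Sum Cover Objective

**Theorem 3.** *For every policy $\pi^*$,*
$$c^\Sigma_p(\pi)\le(2+2\sqrt\alpha)\,c^\Sigma_p(\pi^*).$$

## 4 Application: Sensors with Correlated Failures

Let $\hat f$ be a nonnegative monotone submodular function of (sensor, state) pairs, and let $f(A,\phi)=\hat f(\{(e,\phi(e)):e\in A\})$. Golovin and Krause (2011, §6) show that $f$ is adaptive submodular under every product prior. Our guarantees therefore bound the cost of wrongly assuming independence.

**Corollary 4.** *If $p$ has distortion at most $\alpha$ from a product prior $q$, then Theorems 1–3 apply to $f$. In particular, for Stochastic Set Cover on $n$ elements, the $q$-greedy policy is a $(\ln(\alpha n)+2)/z_\alpha$-approximation under $p$.*

The comparison is with an optimal policy that knows the correlations and exploits them.

## 5 Hardness of Approximation

### 5.1 When the Model Is Adaptive Submodular

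An *efficient algorithm* is a randomized algorithm that receives a description of the instance and makes each selection in polynomial time. Our main result is that such algorithms cannot improve on §3.

**Theorem 5.** *Fix $\alpha\ge1$, $\varepsilon>0$ and a constant $C_0$. Consider instances that are adaptive submodular under $q$ and have distortion at most $\alpha$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm achieves any of the following ratios under $p$:*

*(a) $\rho_\alpha+\varepsilon$ for maximization;*

*(b) $(1-\varepsilon)\ln(Q/\eta)/z_\alpha+C_0$ for min cost cover, on instances satisfying the hypothesis of Theorem 2;*

*(c) $2+2\sqrt\alpha-\varepsilon$ for min-sum cover.*

*This holds even if each $f(\cdot,\phi)$ is a weighted coverage function, $q$ can be sampled efficiently, $f$ and $\Delta_q$ can be computed exactly in polynomial time, and the algorithm is also given $p$.*

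The proof starts from a coverage instance on which the greedy policy does badly. Each good item is hidden among decoys, and a random password specifies which copy is real. A decoy has exactly the marginal benefit of the real item until the observations expose it. This makes the instance adaptive submodular.

A policy that tries items learns the password about one symbol at a time, and meanwhile covers little more than the bad greedy run. The password can also be learned from a few test items, but finding those tests is NP-hard.

### 5.2 When Only the True Prior Is Adaptive Submodular

We now turn to the hypothesis under which Golovin and Krause made their observation. Their algorithms access the model only through marginal benefits, and we consider all algorithms of that kind.

**Theorem 6.** *Fix $\alpha>1$ and $\varepsilon>0$. Consider instances that are adaptive submodular under $p$ and have distortion at most $\alpha$. No randomized algorithm that accesses the objective and the model only through $\operatorname{poly}(|E|)$ evaluations of $\Delta_q$ achieves any of the following ratios under $p$:*

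*(a) $1-e^{-1/\alpha}+\varepsilon$ for maximization;*

*(b) $(1-\varepsilon)\,\alpha\ln(Q/\eta)$ for min cost cover, even on self-certifying instances with arbitrarily large $Q/\eta$;*

*(c) $4\alpha-\varepsilon$ for min-sum cover.*

*Self-certifying* means that the observations always determine whether $Q$ has been reached. Theorem 6 needs no complexity assumption, but its proof does use the restricted access to the model. Its objectives depend on a hidden bit, so the instances in (b) lie outside the observable class of Theorem 2.

## 6 Related Work

### 6.1 Misspecified Priors

Apart from Golovin and Krause, the closest work is that of Cuong, Ye and Lee (2016). They transfer guarantees between priors with an additive error proportional to $\|p-q\|_1$. For covering, this error is multiplied by the largest possible cost. Fujii and Sakaue (2019) relax adaptive submodularity itself, and Weitzman and Sabato (2024) relax the notion of an approximate greedy policy. These works do not determine the optimal dependence on distortion.

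### 6.2 Greedy Guarantees with a Correct Prior

The constant $1-1/e$ is due to Nemhauser, Wolsey and Fisher (1978), with matching hardness by Feige (1998). The constant $4$ and its hardness are due to Feige, Lovász and Tetali (2004). Our proof of Theorem 3 extends their comparison of covering times to a one-parameter inequality. The inverse square weights in our min-sum examples also follow their work.

For min cost cover, Nan and Saligrama (2017) found a gap in the original logarithmic bound. Harris and Nagarajan (2024) showed that the revised bound fails as stated at $Q=1$. Esfandiari, Karbasi and Mirrokni (2021) proved a logarithmic bound that also depends on $|E|$. Al-Thani, Cui and Nagarajan (2022) proved $4(1+\ln(Q/\eta))$ for arbitrary item costs. Like them, we measure progress by the gain relative to the remaining deficit.

### 6.3 Proof Techniques

Inequality (2) below is one direction of the dual description of expectiles (Bellini et al., 2014). Hidden paths that are revealed one step at a time appear in the lower bounds on adaptivity of Agarwal, Assadi and Khanna (2019) and Ghuge, Gupta and Nagarajan (2021). Our test items form a linear secret sharing scheme (Karchmer and Wigderson, 1993).

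Golovin and Krause also hide a location behind secret sharing and a hard puzzle, in instances that are not adaptive submodular. In our construction, the decoys preserve adaptive submodularity.

Theorem 6 uses the hidden set method of Nemhauser and Wolsey (1978). Its first part is close to the $1-e^{-\gamma}$ barrier of Harshaw et al. (2019) for weakly submodular functions. Here the oracle must also arise from a bounded reweighting of a submodular instance.

## 7 Conclusions

For an adaptive submodular model, the greedy policy is as robust to a wrong prior as any efficient algorithm can be, at every level of distortion. Its covering guarantees degrade with the square root of the distortion. When only the true prior is adaptive submodular, algorithms based on marginal benefits must lose a factor linear in the distortion.

We have treated unit costs only. It remains open whether Theorem 6 extends to algorithms with a full description of the model. It is also open whether an efficient algorithm can beat the greedy policy when both priors are adaptive submodular.

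## Appendix A. Proofs

We abbreviate $s_\alpha,z_\alpha,\rho_\alpha$ to $s,z,\rho$, and write $x^+=\max\{x,0\}$.

### A.1 Preliminaries

We pass from $q$ to $p$ using the pointwise inequality
$$wY\le Y+(\alpha-1)Y^+\qquad\text{for }w\in[1,\alpha],\ Y\in\mathbb R.\tag{2}$$
We also use the adaptive data dependent bound from the appendix of Golovin and Krause (2011).

**Lemma 7 (Golovin and Krause).** *If $f$ is monotone and adaptive submodular under $q$, then for every $\psi$ and every policy $\pi'$,*
$$\mathbb E_q\big[f(\operatorname{dom}(\psi)\cup E(\pi',\Phi),\Phi)-f(\operatorname{dom}(\psi),\Phi)\mid\psi\big]\le\mathbb E_q\big[|E(\pi',\Phi)|\mid\psi\big]\cdot\max_e\Delta_q(e\mid\psi).$$

In Theorems 1–3 we may take $\pi^*$ to be deterministic. Let $F_t$ and $F^*_t$ be the random values obtained by $\pi_{[t]}$ and $\pi^*_{[t]}$ on the same realization, and let $a_t=\mathbb E_qF_t$.

By monotonicity, adding the items of $\pi^*_{[j]}$ to those of $\pi_{[t]}$ gains at least $(F_j^*-F_t)^+$. Averaging Lemma 7 over the observations of $\pi_{[t]}$ therefore gives
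$$\mathbb E_q(F^*_j-F_t)^+\le j\,(a_{t+1}-a_t)\qquad\text{for all integers }j,t\ge0.\tag{3}$$

### A.2 The Maximum Coverage Objective

**Proof of Theorem 1.** Let $m=\mathbb E_qF^*_k$ and $u=\mathbb E_q(F^*_k-F_k)^+$. Let $a(\cdot)$ be the piecewise linear function on $[0,1]$ with $a(t/k)=a_t$. For $t<k$ and $j=k$, the left side of (3) is at least $m-a_t$ and at least $u$. Hence, almost everywhere,
$$a'(x)\ge\max\{m-a(x),\,u\}.$$
Use the first bound on $[0,s]$ and the second on $[s,1]$. By (1),
$$a_k\ge(1-e^{-s})m+(1-s)u=\rho m+(\alpha-1)\rho u.$$

Let $Y=\rho F^*_k-F_k$. Since $F_k\ge0$ and $\rho\le1$, we have $Y^+\le\rho(F^*_k-F_k)^+$. Inequality (2) gives
$$\mathbb E_q[wY]\le\rho m-a_k+(\alpha-1)\rho u\le0 .$$
Thus $\mathbb E_pY\le0$. ∎

### A.3 The Min Cost Cover Objective

**Proof of Theorem 2.** Let $G$ and $C$ be the random costs of $\pi$ and $\pi^*$. We may assume that the empty set has value below $Q$, so $C\ge1$. Call $\psi$ *uncovered* if its value is below $Q$.

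*Step 1: every greedy step gains at least $\eta$ in $q$-expectation.* Extend an uncovered $\psi$ to a maximal uncovered $\psi'$. Since $f(E,\phi)=Q$, some item $e$ lies outside $\operatorname{dom}(\psi')$. By maximality, every possible outcome of $e$ brings the value to $Q$. Hence
$$\Delta_q(e\mid\psi)\ge\Delta_q(e\mid\psi')\ge\eta .$$

*Step 2: a bound on the relative gain.* Fix an uncovered $\psi$ with value $Q-r$, and let $h=\max_e\Delta_q(e\mid\psi)/r\in(0,1]$. We claim that
$$h\,\mathbb E_p[C\mid\psi]\ge z.\tag{4}$$

Let $I(x)=\mathbb E_q[\min\{C,x\}\mid\psi]$. Running $\pi^*_{[\lfloor x\rfloor]}$ after $\psi$ gains $r$ when $C\le x$, and it never loses value. So Lemma 7 gives
$$\mathbb P_q(C\le x\mid\psi)\le hI(x).$$
Thus $I'\ge1-hI$ almost everywhere, and $I(x)\ge(1-e^{-hx})/h$. For $Y=z-hC$ it follows that
$$\mathbb E_q[Y\mid\psi]\le z-1,\qquad \mathbb E_q[Y^+\mid\psi]=z-hI(z/h)\le z-1+e^{-z}.$$
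By (1) and (2), $\mathbb E_q[wY\mid\psi]\le0$, which is (4).

*Step 3: summing over the run.* Let $r_t$ and $h_t$ be the values of $r$ and $h$ after $t$ greedy steps. Put
$$\Lambda_t=\sum_{i<t}h_i,\qquad\Lambda=\ln(\alpha Q/\eta).$$
Let $\tau$ be the first $t$ at which $t=G$ or $\Lambda_t\ge\Lambda$. Then $\Lambda_\tau\le\Lambda+1$. The event $t<\tau$ is determined by the first $t$ observations, so (4) gives
$$z\,\mathbb E_p\tau\le\sum_t\mathbb E_p\big[\mathbf 1_{t<\tau}\,h_tC\big]=\mathbb E_p[\Lambda_\tau C]\le(\Lambda+1)\,\mathbb E_pC.$$

Under $q$, the conditional mean of $r_{t+1}$ is $r_t(1-h_t)$. So $r_te^{\Lambda_t}$, stopped at $\tau$, is a supermartingale. Since $r_\tau>0$ implies $\Lambda_\tau\ge\Lambda$, we get
$$\mathbb E_qr_\tau\le Qe^{-\Lambda}=\eta/\alpha.$$
Step 1 gives $\eta\,\mathbb E_q[G-\tau]\le\mathbb E_qr_\tau$. Hence $\mathbb E_p[G-\tau]\le\alpha\,\mathbb E_q[G-\tau]\le1$. Finally, $1\le\mathbb E_pC/z$, so $\mathbb E_pG\le(\Lambda+2)\,\mathbb E_pC/z$. ∎

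### A.4 The Min-Sum Objective

**Proof of Theorem 3.** Assume that $\pi^*$ has finite cost. Let $\nu$ be the product of $q$ and Lebesgue measure on the pairs $(\phi,y)$ with $f(\emptyset,\phi)\le y<f(E,\phi)$. Define
$$G=\min\{t:F_t>y\},\qquad C=\min\{t:F^*_t>y\}.$$
Up to the common factor $\mathbb E_qw$, the two costs under $p$ are $\int wG\,d\nu$ and $\int wC\,d\nu$.

In this notation, (3) reads $\nu(C\le j,\ G>t)\le j\,\nu(G=t+1)$. Hence for every $\theta>0$,
$$\begin{aligned}\int(\theta G-C)^+d\nu&=\theta\int_0^\infty\nu(C\le\theta x,\ G>x)\,dx\\&\le\theta^2\int_0^\infty x\,\nu(G=\lfloor x\rfloor+1)\,dx\ \le\ \theta^2\int G\,d\nu.\end{aligned}\tag{5}$$

Taking $\theta=1/2$ shows that $\int C\,d\nu\ge\frac14\int G\,d\nu$. Combining this with (2) and (5), for every $\theta>0$ we have
$$\int w(\theta G-C)\,d\nu\le\Big(\theta-\tfrac14+(\alpha-1)\theta^2\Big)\int G\,d\nu.$$
The coefficient vanishes at $\theta=1/(2+2\sqrt\alpha)$. ∎

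### A.5 Hardness When the Model Is Adaptive Submodular

We reduce from the nearest codeword problem over $\mathbb F_2$. This problem is NP-hard to approximate within $n^{c/\log\log n}$ for some $c>0$ (Dinur et al., 2003). We need only the following consequence, stated in parity check form.

**Fact 8.** *For every constant $c'\ge1$, the following promise problem is NP-hard. Given binary vectors $g_0\ne0$ and $g_1,\dots,g_n$, with $n\ge3$, and an integer $1\le\ell\le n$, distinguish between these cases.*

- *YES: $g_0$ is a sum of at most $\ell$ of the vectors $g_1,\dots,g_n$.*
- *NO: $g_0$ is not in the span of any set of at most $c'\ell\ln n$ of them.*

For parts (a) and (c) of Theorem 5, the constant factor gap of Arora et al. (1997) would suffice.

#### The Construction

**Definition (Layered System).** A *layered system* consists of a finite probability space $(U,\mu)$, a partition of $U$ into *rows* $R_1,\dots,R_N$ of positive measure, and random subsets $B_1,\dots,B_K$ of $U$, called *columns*, such that
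$$\gamma_{ji}:=\frac{\mathbb E\,\mu(B_j\cap R_{\ge i})}{\mu(R_i)}\le1\qquad\text{for all }i,j.\tag{6}$$

Here $R_{\ge i}$ is the union of the rows of index at least $i$. We use $R_{<i}$ and $R_{\le x}$ in the same way. Condition (6) says that once the earlier rows are covered, no column looks better than the next row.

Fix a layered system, an instance of Fact 8, and a power of two $D\ge2$. Let $H=N^2\ell$. We now describe the items and the prior $q$.

*The password.* Draw a uniformly random binary matrix $V$ with $N\log_2D$ columns. Read $\sigma=g_0^{\top}V$ as a string in $[D]^N$. It is uniformly distributed.

*Test items.* For each $i\in[n]$ there is a test item with state $g_i^{\top}V$. It covers nothing.

*Main items.* For each $j\in[K]$ and $v\in[D]^N$ there are $H$ copies of an item $(j,v)$. Its *level* is the first position at which $v$ differs from $\sigma$, or $N+1$ if $v=\sigma$.

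Each copy uses its own independent randomness, as follows. With probability $1-1/\ell$ it *fails*, covering nothing and showing only that it failed. Otherwise it *works* and draws a sample $B$ of $B_j$.

- At level $N+1$, it shows $\sigma$ and covers $B$.
- At level $i\le N$, it shows $\sigma_1,\dots,\sigma_i$ and covers $B\cap R_{<i}$. With probability $\gamma_{ji}$ it also covers $R_i$.

The state of a working item includes the set it covers. Let $X$ be the union of the sets covered by the selected items, and let $X_t$ be its value after $t$ selections.

The *depth* $d$ of a partial realization is the largest level of a working item in it, or $0$ if there is none. The observations determine $d$ and the first $\min\{d,N\}$ symbols of $\sigma$. Moreover, $X\subseteq R_{\le d}$.

**Lemma 9.** *The objective $\mu(X)$ is adaptive submodular under $q$.*

*Proof.* Test items always have zero benefit. Fix $\psi$, of depth $d$, and an unselected copy $e$ of $(j,v)$. We first show that the expected benefit of $e$ given $\psi$ and $\sigma$ is the same for all $\sigma$ consistent with $\psi$.

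Given $\sigma$, the state of $e$ is independent of $\psi$, and the law of the set it covers is determined by its level. If $d\ge N$, or if $v$ disagrees with $\sigma_1,\dots,\sigma_d$, then $\psi$ determines that level.

Otherwise the level is some $i>d$, so $X\subseteq R_{<i}$. For $i\le N$ the expected benefit is
$$\frac1\ell\Big(\mathbb E\,\mu\big((B_j\cap R_{<i})\setminus X\big)+\gamma_{ji}\,\mu(R_i)\Big)=\frac1\ell\,\mathbb E\,\mu(B_j\setminus X).$$
The right side is also the benefit at level $N+1$, and it does not depend on $i$.

Now let $\psi\subseteq\psi'$ and $e\notin\operatorname{dom}(\psi')$. We may compute both $\Delta_q(e\mid\psi)$ and $\Delta_q(e\mid\psi')$ using one password consistent with $\psi'$. The set covered by $e$ then has the same law in both cases, and $X$ is at least as large under $\psi'$. ∎

The proof also gives an explicit formula for $\Delta_q$.

Call a run *informed* if $g_0$ lies in the span of the tests among its first $N\ell$ selections. Let $\kappa=2/D+N^{-1/3}$.

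**Lemma 10.** *For any policy, with $q$-probability at least $1-6N^{-1/3}$, either the run is informed or*
$$X_t\subseteq R_{\le t/\ell+\kappa N}\qquad\text{for all }t\le N\ell.\tag{7}$$

*Proof.* Consider a history of depth $d<N$ whose tests do not span $g_0$. The states of these tests are independent of $\sigma$. The likelihood of the observed main states is the same for all passwords with the revealed prefix. Hence, given the history, $\sigma_{d+1},\dots,\sigma_N$ are independent and uniform.

For the next selection to increase the depth by more than $i$, it must work and match $i$ further symbols. This has probability at most $D^{-i}/\ell$. The same bound holds when $d\ge N$.

Freeze the depth once the tests span $g_0$. Its increments are then conditionally dominated by a variable $Z$ with $\mathbb P(Z>i)=D^{-i}/\ell$ for integers $i\ge0$. They can therefore be coupled to lie below independent copies $Z_1,Z_2,\dots$ of $Z$.

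We have $\mathbb EZ\le(1+2/D)/\ell$ and $\mathbb EZ^2\le6/\ell$. By Kolmogorov's inequality, except with probability $6N/N^{4/3}$,
$$Z_1+\dots+Z_t\le t\,\mathbb EZ+N^{2/3}\le t/\ell+\kappa N\qquad\text{for all }t\le N\ell.\qquad∎$$

On a YES instance there is also a *direct policy*. It selects at most $\ell$ tests and computes $\sigma$. Then, for $j=1,\dots,K$ in turn, it selects copies of $(j,\sigma)$ until one works or none is left. Unless copies run out, it covers $B_j$ by time $\ell+W_1+\dots+W_j$, where the $W_i$ are independent geometric variables with mean $\ell$.

#### The Reduction

**Proof of Theorem 5.** The thresholds are continuous in $\alpha$, so we may assume that $\alpha$ is rational. Each part below uses a layered system with a parameter $k$, a large power of two, and sets $D=k$. All $o(1)$ terms refer to $k\to\infty$ and are uniform over the instances of Fact 8.

For fixed $k$ we will have $N=O(\log n)$. The construction then has polynomial size and the computational properties stated in the theorem. Choose $c'$ in Fact 8 so that $N\le c'\ln n$. On a NO instance, no run is informed.

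Fix an efficient algorithm and a YES instance, and let $\zeta$ be the $q$-probability that the run is informed. We show that the algorithm cannot beat the relevant threshold by $\varepsilon$ if the parameters are large enough and $\zeta$ is small enough.

An algorithm that does beat the threshold therefore has $\zeta\ge\zeta_0$ on every YES instance, for some constant $\zeta_0>0$. We can then sample a realization from $q$, simulate the first $N\ell$ selections, and accept if the run is informed. This solves the problem in Fact 8 with one-sided error, so $\mathrm{NP}=\mathrm{RP}$.

In parts (a) and (c) we add a hidden *target* $\omega\sim\mu$, independent of everything else, and let $f=\mathbf 1[\omega\in X]$. This objective has the same marginal benefits as $\mu(X)$, so Lemma 9 applies. We choose a set $U^+\subseteq U$, and put $w=\alpha$ if $\omega\in U^+$ and $w=1$ otherwise. The run has the same law under $p$ and $q$, and it is independent of $\omega$ under both.

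In these two parts we specify $\mu$ up to normalization. *Weighted mass* means mass multiplied by $w$.

#### Part (a): Maximization

Take $K=k$ disjoint deterministic columns, each of mass $1$. Let $i_0=\lceil sk\rceil$ and $u=(1-1/k)^{i_0}$. There are $N=3k$ rows.

- For $i\le i_0$, row $i$ takes a $1/k$ fraction of what is left of each column.
- Rows $i_0+1,\dots,2k$ lie outside all columns and have mass $u$ each.
- Row $2k+j$ is the remainder of column $j$, which has mass $u$.

For $i\le i_0$, condition (6) holds with equality. For $i>i_0$, the row has mass $u$ and each column has at most $u$ left. Let $U^+$ be the union of the last $k$ rows, and let the budget be $k\ell$. Note that $u=1-\rho+o(1)$.

Each column has weighted mass $1+(\alpha-1)u$. By Chebyshev's inequality, the direct policy covers $(1-o(1))k$ columns within its budget with probability $1-o(1)$. So its expected covered weighted mass is at least
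$$k\big(1+(\alpha-1)(1-\rho)-o(1)\big).$$

If (7) holds, the algorithm covers only rows of index at most $k+\kappa N<2k$. Their weighted mass is at most
$$k(1-u)+(k+\kappa N-i_0)u=k\big(\rho+(1-s)(1-\rho)+o(1)\big).$$
The total weighted mass is at most $(\alpha+2)k$, so the other runs contribute at most $(\zeta+o(1))(\alpha+2)k$.

By (1), $1-s=(\alpha-1)\rho$. The ratio of the algorithm is therefore at most $\rho+(\alpha+2)\zeta+o(1)$.

#### Part (b): Min Cost Cover

Let $N=\lceil k^2\ln n\rceil$, $U=[N]$ and $R_i=\{i\}$, with $\mu(R_{\ge i})=(1-1/k)^{i-1}$. There is one column. It equals $U$ with probability $1/k$ and is empty otherwise. Since $\mu(R_i)\ge\mu(R_{\ge i})/k$, condition (6) holds.

Add $J=N\ell$ *backup* items, each with a single state. If $b$ of them have been selected, let
$$f=1-\big(1-\mu(X)\big)(1-b/J).$$
This is a coverage function on $U\times[J]$. It depends only on observed states, and $Q=1$.

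A main item has $1-b/J$ times its benefit in Lemma 9, and a backup item has benefit $(1-\mu(X))/J$. Hence $f$ is adaptive submodular under $q$. We may take $\eta=(1-1/k)^N/(kJ)$. Since $\ln\ell\le N/k^2$ and $N\ge k^2$,
$$L:=\ln(Q/\eta)=(1+o(1))\,N/k,\qquad L\ge k.$$

Consider the policy that learns $\sigma$ from at most $\ell$ tests and then selects the copies of $(1,\sigma)$ in order until one covers $U$. If none does, it selects all backup items.

The index $W$ of the first successful copy is geometric with mean $k\ell$, if we imagine the sequence of copies continued beyond $H$. Put $w=\alpha$ if $W\le\lfloor zk\rfloor\ell$, and $w=1$ otherwise. This event is determined by the states of the items.

As $k\to\infty$, the variable $W/(k\ell)$ has mean $1$ and converges in distribution to an exponential variable $\xi$ of mean $1$. Therefore
$$\mathbb E_q\Big[w\Big(\frac W{k\ell}-z\Big)\Big]\longrightarrow1-z-(\alpha-1)\,\mathbb E(z-\xi)^+=0,$$
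where the equality is (1). Thus $\mathbb E_pW=(z+o(1))k\ell$. Also $\mathbb P_p(W>H)\le\alpha e^{-N^2/k}$. So the optimal cost under $p$ is at most
$$\ell+\mathbb E_pW+\alpha Je^{-N^2/k}=(z+o(1))\,k\ell.$$

If (7) holds, then before time $(1-\kappa)N\ell$ the algorithm has neither covered $R_N$ nor selected all backup items. By Lemma 10, (7) holds with $p$-probability at least $1-\alpha\zeta-o(1)$. The ratio of the algorithm is therefore at least
$$(1-\alpha\zeta-o(1))\,\frac{N}{zk}=(1-\alpha\zeta-o(1))\,\frac Lz.$$
Since $L\ge k$, the additive constant $C_0$ is negligible.

#### Part (c): Min-Sum Cover

Fix a large integer $\Gamma$ before choosing $k$, and let $K=\Gamma k$. The columns are deterministic and partition $U$. Column $j$ has mass $(\max\{j,k\}-1)^{-2}$.

The rows are formed in *phases* $m=k,\dots,K-1$. Phase $m$ consists of two rows, each of which takes a $1/m$ fraction of what is left of each of the columns $1,\dots,m$. After the last phase, the remainder of each column forms one more row. Thus $N=3K-2k$.

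By induction, each of the columns $1,\dots,m$ has mass $(m-1)^{-2}$ left at the start of phase $m$, and $m^{-2}$ at its end. The mass of a row in this phase equals the mass left in any one of these columns just before that row. Later columns have mass at most $m^{-2}$. The final $K$ rows all have mass $(K-1)^{-2}$. This verifies (6).

Let $\beta=1/(1+\sqrt\alpha)$. For each phase $m$, put into $U^+$ the points of its rows that lie in columns $j\le\beta m$. Set
$$A_1=1+(\alpha-1)\beta=\sqrt\alpha,\qquad A_2=1+(\alpha-1)\beta^2=\frac{2\sqrt\alpha}{1+\sqrt\alpha}.$$

In phase $m$, each of the first $m$ columns loses mass
$$\delta_m=(m-1)^{-2}-m^{-2}=(2+o(1))m^{-3}.$$
The integral of the row index against weighted mass is therefore at least
$$\sum_{m=k}^{K-1}2(m-k)\,\delta_m\big(m+(\alpha-1)\lfloor\beta m\rfloor\big)\ge4A_1(\ln\Gamma-1)-o(1).\tag{8}$$
The integral of the column index is
$$(1+o(1))\sum_{m=k}^{K-1}\delta_m\frac{A_2m^2}{2}+\frac{K(K+1)}{2(K-1)^2}=A_2\ln\Gamma+\tfrac12+o(1).\tag{9}$$

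Let $\bar\imath$ and $\bar\jmath$ be the expected row and column indices of the target under $p$. They are these two integrals divided by the total weighted mass, which is $\Theta(1/k)$. So both are $\Theta(k)$ for fixed $\Gamma$.

Except with probability $Ke^{-N^2}$, every item $(j,\sigma)$ has a working copy. In that case $f(E,\Phi)=1$, and the min-sum cost of a run is the time at which it covers $\omega$. Let the direct policy finish by selecting all remaining main items. Its cost is at most
$$\ell(\bar\jmath+1)+Ke^{-N^2}(\ell+KD^NH)=(1+o(1))\,\ell\,\bar\jmath.$$

Under (7), the algorithm does not cover a target in row $i$ before time $\ell(i-\kappa N)$. The run is independent of $\omega$, and $\kappa N=o(k)$. So the algorithm's cost is at least $(1-\zeta-o(1))\,\ell\,\bar\imath$. By (8) and (9), its ratio is at least
$$(1-\zeta-o(1))\,\frac{4A_1(\ln\Gamma-1)}{A_2\ln\Gamma+1/2}.$$
As $\Gamma\to\infty$, the fraction tends to $4A_1/A_2=2+2\sqrt\alpha$. This completes the proof of Theorem 5. ∎

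**Remark.** In parts (a) and (c), take the rows and columns themselves as the only items. The result is a weighted coverage instance, which is adaptive submodular under every prior on the target. Row masses are nonincreasing, so by (6) the $q$-greedy policy may select the rows in order. Hence the constants in Theorems 1 and 3 are tight for the greedy policy unconditionally, even when both priors are adaptive submodular.

### A.6 Hardness When Only the True Prior Is Adaptive Submodular

**Proof of Theorem 6.** Fix $\alpha'\in(1,\alpha)$ close to $\alpha$. Fix constants $0<a<1/\alpha'$ and $b>1$ with $b/a=\alpha$. Asymptotic notation refers to $k\to\infty$.

*The instance.* A *block* consists of $k^4$ items, each with a single state, together with a uniformly random subset $T$ of size $k$. For a set $S$ of items, let
$$x=|S\cap T|,\qquad y=|S\setminus T|,\qquad x'=\min\{x,\lfloor\sqrt k\rfloor\}.$$
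Put $\lambda=1-1/(\alpha'k)$ and $\chi(S)=(1-|S|/k^2)^+$, and define
$$r_p(S)=\chi(S)\Big(1-\frac xk\Big)\lambda^y,\qquad r_q(S)=r_p(S)\cdot\frac{k\lambda^{x'}}{k-x'}.$$
The function $r_p$ is a product of nonnegative, nonincreasing, supermodular functions. So $1-r_p$ is monotone and submodular.

We have $r_q=(1+o(1))r_p$ uniformly. Next compare the decreases of $r_q$ and $r_p$ when one item is added, ignoring the factor $\chi$ at first. If $x'$ does not change, the ratio of the decreases is $k\lambda^{x'}/(k-x')=1+o(1)$. If $x'$ changes, the ratio is $\lambda^x/\alpha'=1/\alpha'-o(1)$.

Restoring $\chi$ replaces each decrease by a nonnegative combination of that decrease and the function value, with the same coefficients for both functions. Hence, for large $k$, every decrease of $r_q$ is between $a$ and $b$ times the corresponding decrease of $r_p$.

It follows that
$$r_1=\frac{b\,r_p-r_q}{b-1},\qquad r_2=\frac{r_q-a\,r_p}{1-a}$$
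are nonnegative and nonincreasing, and equal $1$ at $\emptyset$. Both are $(1+o(1))r_p$, so they vanish exactly where $r_p$ does.

Let the realization be a hidden index $i\in\{1,2\}$, with $f(S,i)=1-r_i(S)$. Set
$$(p_1,p_2)=\frac{(b-1,\ 1-a)}{b-a},\qquad(q_1,q_2)=(ap_1,\ bp_2).$$
Both are probability vectors, and their distortion is $\alpha$. Direct substitution gives $\mathbb E_pf=1-r_p$ and $\mathbb E_qf=1-r_q$. So the instance is adaptive submodular under $p$, and it is self-certifying with $Q=1$.

*The set $T$ stays hidden.* If $x\le\sqrt k$ or $|S|\ge k^2$, then $r_q(S)=\chi(S)\lambda^{|S|}$, which does not depend on $T$. A fixed set of size below $k^2$ has $x>\sqrt k$ with probability at most $k^{-\sqrt k}$.

Run the algorithm against the function $\chi(S)\lambda^{|S|}$. Take a union bound over the sets it queries and all prefixes of its selection. With probability $1-o(1)$, the real run is identical, and every selected prefix $S$ satisfies
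$$r_p(S)\ge(1-o(1))\,\chi(S)\,\lambda^{|S|}.\tag{10}$$
The bounds below hold on average over $T$, and therefore for some fixed $T$.

*(a)* With budget $k$, the set $T$ has value $1$. By (10), the algorithm obtains at most $1-e^{-1/\alpha'}+o(1)$.

*(b)* The set $T$ reaches $Q$ at cost $k$. By (10), the algorithm needs $k^2$ items with probability $1-o(1)$. Positive values of $r_1$ and $r_2$ are at least $\eta:=\lambda^{k^2}/(2k^3)$, and $\ln(Q/\eta)=(1+o(1))k/\alpha'$. So the ratio is at least $(1-o(1))\,\alpha'\ln(Q/\eta)$.

*(c)* Fix a large integer $\Gamma$. Take $\Gamma$ blocks with independent sets $T_1,\dots,T_\Gamma$ and a common hidden index. Add their objectives, giving block $j$ the weight $j^{-2}$. Selecting $T_1,T_2,\dots$ in order costs at most $k(1+\ln\Gamma)$.

The hiding argument applies to every block. Consider a time $t\le2m\alpha'k$ with $m\le\Gamma$, and suppose the algorithm has selected $\tau_j\alpha'k$ items from block $j$. Then $\sum_j\tau_j\le2m$. By (10), its remaining deficit is at least $1-o(1)$ times
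$$\begin{aligned}\sum_{j=1}^{\Gamma}\frac{e^{-\tau_j}}{j^2}&\ge m\,(m!)^{-2/m}e^{-2}+\sum_{j=m+1}^{\Gamma}\frac{e^{-\tau_j}}{j^2}-\frac{(m!)^{-2/m}}{e^2}\Big(\sum_{j\le m}\tau_j-2m\Big)\\&\ge m\,\theta_m+\sum_{j=m+1}^{\Gamma}\Big(\frac{e^{-\tau_j}}{j^2}+\theta_m\tau_j\Big),\end{aligned}$$
where $\theta_m=(m!)^{-2/m}e^{-2}$. The first line applies the AM–GM inequality to the first $m$ terms, followed by $e^{-\xi}\ge1-\xi$. The second line uses $\sum_{j>m}\tau_j\le2m-\sum_{j\le m}\tau_j$.

Since $e^{-\tau}+\tau\ge1$, each term of the last sum is at least $\min\{j^{-2},\theta_m\}$. From $m!\le em(m/e)^m$ we get $\theta_m\ge(em)^{-2/m}m^{-2}$. So the deficit is at least $1-o(1)$ times
$$(em)^{-2/m}\Big(\frac1m+\sum_{j=m+1}^{\Gamma}\frac1{j^2}\Big)\ \ge\ \frac2m-O\Big(\frac{\ln(em)}{m^2}\Big)-\frac1\Gamma .$$

For each $m\le\Gamma$, apply this bound to the $(2+o(1))\alpha'k$ times in the interval $\big(2(m-1)\alpha'k,\ 2m\alpha'k\big]$. Summing over $m$, the algorithm's cost is at least
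$$(1-o(1))\,\alpha'k\,\big(4\ln\Gamma-O(1)\big).$$
The resulting lower bound on the ratio tends to $4\alpha'$ as $k\to\infty$ and then $\Gamma\to\infty$.

Letting $\alpha'$ approach $\alpha$ proves all three parts. ∎
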